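# Sharp Sample-Size Thresholds for Dynamic Subspace Learning with Freely Varying Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic subspace learning groups the channels of multivariate functional data by regressing each channel on the others. Its guarantees require the regression coefficients to change rarely. We determine when this requirement can be dropped. We observe a fixed number $N$ of Gaussian samples of $p$ channels, with known noise covariance and summable temporal dependence. The signal covariance has norm at most one and may be different at every time point. Suppose that every split of a subspace is bridged by a self-expression with coefficient norm at most $R$, and that every channel is at distance at least $\delta$ from the span of the other subspaces. If $N>R/\delta$, an exhaustive search recovers the subspaces, and counts and locates their change points, from segments of length polynomial in $p$. If $N\le R/\delta-1-R^2/2$ and $\delta$ is small, every method needs exponentially many time points. The reason is that, in high dimensions, $N$ samples per time point reveal only the first $N$ powers of the covariance matrix. We prove this through an exact identity between Gaussian mixtures. For independent groups with bounded spectrum, the same identity gives a closed-form threshold on the time-averaged edge strength of the self-expression graph, attained in polynomial time.

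# 1 Introduction

Multivariate functional data often consist of a few repetitions of a long recording. In the gesture experiment of Zhang et al. (2018), 54 joint coordinates are followed over 248 frames, and the movement is repeated nine times. Their *dynamic functional subspace learning* (DFSL) regresses each channel on the others, keeps the coefficients piecewise constant by a fused LASSO penalty, and reads the subspaces off the fitted coefficients.

Such a system has two kinds of dynamics. The *membership*, that is, which joints move together, may persist through a whole gesture. The *coefficients*, which describe how they move together, may change with every change of posture. DFSL restricts the coefficients in order to learn the membership, and there is a good reason for doing so. If $N$ is smaller than the subspace dimension, then at any one time point the right subspace and a wrong one both fit a channel perfectly.

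This paper asks whether a long recording can make up for that. How many samples are needed to learn the subspaces if nothing is assumed about how the coefficients evolve? For Gaussian data we find a sharp answer. Let $R$ bound the coefficient norms and let $\delta$ be the separation between subspaces, with the signal covariance scaled to norm at most one. For fixed $R$ and small $\delta$, the critical sample size is

$$N^*=R/\delta+O(1).$$

It depends neither on the subspace dimensions nor on the (known) noise level. Above it, polynomially many weakly dependent time points suffice. Below it, exponentially many are necessary.

Section 2 reviews related work. Section 3 gives the model and the main results, and Section 4 describes the estimators. Section 5 illustrates the thresholds, and Section 6 concludes. All proofs are in the Appendices.

# 2 Literature Review

Sparse subspace clustering was introduced by Elhamifar and Vidal (2013), analyzed under affinity conditions by Soltanolkotabi and Candès (2012) and Wang and Xu (2013), and applied to curves by Bahadori et al. (2015). In these works the subspaces are fixed. Zhang et al. (2018) allow stepwise changes. Their theorems let $N\to\infty$, assume that the number of segments is estimated correctly, and exclude false connections under an affinity bound of order $1/\log p$. They give no lower bound.

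Time-varying graphical models likewise assume smooth or piecewise constant parameters (Zhou et al. 2010; Kolar and Xing 2012). Tran et al. (2020) let the covariance change freely between blocks of observations, but require the block length to exceed three times the graph degree. Zhang et al. (2021) allow few samples per task when the precision matrices are random perturbations of a common matrix that satisfies an incoherence condition. With unrestricted covariances and few samples for each, the problem is one of incidental parameters in the sense of Neyman and Scott (1948).

Our estimators build on Kong and Valiant (2017, 2018). They estimate powers of a fixed covariance matrix by products over distinct samples, and combine these by polynomial approximation. In particular, Kong and Valiant (2018) estimate a residual variance with bias of order $1/k^2$ from $k$ powers. Their lower bounds apply when the total sample size is below the dimension, so they do not limit what can be gained by pooling many time points. The Chebyshev extremal problem involved also governs Krylov methods (Nemirovski 1992). Moment matching is a standard route to lower bounds (Lepski et al. 1999; Wu and Yang 2016). For binomial data, $N$ trials per unit reveal only $N$ moments of the population of parameters (Tian et al. 2017), because the likelihood is a polynomial. A Gaussian likelihood has no such truncation.

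Our contributions are twofold. First, we show that a truncation nevertheless appears in high dimensions, up to an exponentially small error. The proof deletes latent factors at random according to an exact identity. Second, we use it to locate the boundary between polynomial and exponential recording length, both for the subspaces and for the self-expression graph. To our knowledge, neither the truncation nor these thresholds were known.

# 3 Subspace Learning with Freely Varying Coefficients

Section 3.1 states the model and Section 3.2 the threshold for subspace recovery. Section 3.3 gives the underlying principle, which Section 3.4 applies to the self-expression graph.

## 3.1 Modeling Multivariate Functions without Temporal Regularity

For $p\ge2$ we observe

$$\mathbf Y_i(t_k)=\mathbf X_i(t_k)+\boldsymbol\epsilon_i(t_k)\in\mathbb R^p,\qquad i=1,\dots,N,\quad k=1,\dots,n.$$

Write $\Sigma_k=\operatorname{Cov}\mathbf X_i(t_k)$, and let $X_j(t_k)$ denote channel $j$ of a generic sample. Norms are Euclidean or spectral unless marked otherwise. Throughout, $N$ is fixed. The constants $c,C>0$ may change from line to line and never depend on $n$ or $p$.

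**Assumption 1.** *((A1) Sampling) The samples are independent and identically distributed. Signal and noise are independent centered Gaussian processes. The noise covariances $D_k=\operatorname{Cov}\boldsymbol\epsilon_i(t_k)$ are known, and $\|D_k\|\le\sigma^2$. If $\varrho_{kk'}$ is the largest canonical correlation between $\mathbf Y_i(t_k)$ and $\mathbf Y_i(t_{k'})$, then $\sum_{k'}\varrho_{kk'}\le\Gamma$ for every $k$.*

Independent time points have $\Gamma=1$. Expansions in locally supported basis functions with independent scores also have bounded $\Gamma$, provided that each support covers boundedly many time points and the noise is white.

We call a partition of the channels into groups an *$(R,\delta)$-structure* on a time segment $I$ if the next three assumptions hold.

**Assumption 2.** *((A2) Scale) $\|\Sigma_k\|\le1$ for $k\in I$.*

**Assumption 3.** *((A3) Self-Expression) Whenever a group is split into two nonempty parts, one part contains a channel $j$ such that, with $U$ the other part,*

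$$X_j(t_k)=\sum_{r\in U}\beta_{jr}(t_k)X_r(t_k),\qquad \|\boldsymbol\beta_j(t_k)\|\le R,\qquad\text{for all }k\in I .$$

**Assumption 4.** *((A4) Separation) For every group $G$, every $j\in G$ and every $k\in I$,*

$$\min_{\boldsymbol\beta}\ \mathrm E\Big(X_j(t_k)-\sum_{r\notin G}\beta_rX_r(t_k)\Big)^2\ge\delta^2 .$$

The subspace of a group is the span of its channels, viewed as random variables. Thus (A3) is the population form of the regression in DFSL. It holds for some $R$ if each group has at least $2d-1$ channels in general position in a $d$-dimensional subspace. Subspaces may be correlated, and may even intersect. We assume no relation between $\Sigma_k$ and $\Sigma_{k+1}$ beyond the common partition.

## 3.2 The Threshold for Subspace Recovery

Let $1=\tau_0<\dots<\tau_S=n+1$. Suppose that each segment $[\tau_{s-1},\tau_s)$ carries an $(R,\delta)$-structure, and that adjacent segments have different partitions. The number of segments and the numbers, sizes and dimensions of the subspaces are unknown.

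**Theorem 1.** *Assume (A1) and $N>R/\delta$. There is $C=C(N,R,\delta,\sigma)$ with the following property. Let $w$ be an integer with*

$$w\ge C\,\Gamma\,p^{2N-2}\log^{2N}(np),$$

*and let every segment contain at least $2w$ time points. Then, with probability at least $1-1/(np)$, the estimator of Section 4.2 finds $\hat S=S$, recovers every partition exactly, and satisfies $|\hat\tau_s-\tau_s|<w$ for all $s$.*

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\delta\le c_0\min(R,1/R)$ and*

$$N\le R/\delta-1-R^2/2 .$$

*Then there is $c=c(R,\delta)>0$ such that, for all large $p$ and all $n$, every estimator of the partition errs with probability at least $\frac12(1-ne^{-cp})$ on some $(R,\delta)$-structure with $S=1$.*

*This holds with no noise, independent time points and two groups, even if the memberships of all channels but one are given. Moreover, every test of $S=1$ against a change of membership at the middle of the recording has worst-case error probabilities that sum to at least $1-ne^{-cp}$.*

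Both proofs are in the Appendices. For $R\le1$ and small $\delta$, the two theorems leave at most two values of $N$ undecided. The next result shows that the exponential order in Theorem 2 is correct.

**Proposition 1.** *Assume (A1), no noise and $S=1$. There is $C=C(R,\delta)$ such that, if $n\ge\Gamma e^{Cp}$, one sample suffices to recover the partition with probability at least $1-e^{-p}$.*

**Remark 1.** Suppose that time points are independent and that $\Sigma_k$ is constant on known blocks of length $\ell$. This is the model above with $N\ell$ samples and $n/\ell$ time points. Theorem 2 therefore also applies to piecewise constant coefficients. If their pieces may be as short as $\ell$, and $N\ell$ is below the threshold, then no choice of penalty avoids the exponential cost.

## 3.3 What $N$ Samples Reveal

Let $A=\{1,\dots,m\}$ be a fixed set of channels. The block $(\Sigma^r)_{AA}$ has an unbiased estimator from $r$ samples. The next theorem says that $N$ samples give no further information on spectral functions of $\Sigma$ restricted to $A$.

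**Theorem 3.** *Let $0<a<b$. Let $\Sigma^{(0)},\Sigma^{(1)}$ be symmetric matrices, possibly of different sizes, with spectra in $(a,b)$ and*

$$\big((\Sigma^{(0)})^r\big)_{AA}=\big((\Sigma^{(1)})^r\big)_{AA},\qquad r=1,\dots,N .$$

*Fix a continuous $f$ on $[a,b]$ and $\varepsilon>0$. There is $c>0$ such that, for all large $\kappa$, there are random $\kappa\times\kappa$ matrices $\tilde\Sigma^{(\iota)}$, $\iota=0,1$, with spectra in $[a,b]$ and the following properties.*

1. *$\|f(\tilde\Sigma^{(\iota)})_{AA}-f(\Sigma^{(\iota)})_{AA}\|\le\varepsilon$ almost surely.*
2. *If the $AA$ block of $(\Sigma^{(\iota)})^{-1}$ is diagonal, so is that of $(\tilde\Sigma^{(\iota)})^{-1}$.*
3. *Draw $\tilde\Sigma^{(\iota)}$, and then draw $N$ independent vectors from $\mathcal N(0,\tilde\Sigma^{(\iota)})$. The resulting laws for $\iota=0,1$ are within total variation distance $e^{-c\kappa}$.*

**Corollary 1.** *Assume (A1) with no noise and fixed $\Gamma\ge1$. Let $f$ be continuous on $[a,b]$, with $0<a<b$, and consider all sequences with $aI\preceq\Sigma_k\preceq bI$. Suppose that $p\to\infty$, $n/p^{2N-2}\to\infty$ and $\log n=o(p)$. Then the minimax expected absolute error for estimating $n^{-1}\sum_kf(\Sigma_k)_{11}$ converges to*

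$$E_N(f)=\min_{\deg q\le N}\ \max_{x\in[a,b]}|f(x)-q(x)| .$$

## 3.4 The Threshold for the Self-Expression Graph

We now ask which channels enter the regression of a given channel. In place of (A2)–(A4) we assume the following.

**Assumption 5.** *((A5) Independent Groups) The matrices $\Sigma_k$ are block diagonal for one unknown partition into groups of size at most $\kappa$, and $aI\preceq\Sigma_k\preceq bI$ for known $0<a<b$.*

With $K_k=\Sigma_k^{-1}$, the regression coefficients are $\beta_{jr}(t_k)=-(K_k)_{jr}/(K_k)_{jj}$. Put $\bar K=n^{-1}\sum_kK_k$. Call a graph *$\rho$-correct* if it contains every pair with $|\bar K_{jr}|\ge\rho$, and no pair whose coefficient vanishes at all times. With $T_N$ the Chebyshev polynomial, define

$$\rho_N=\frac{b-a}{2ab\;T_N\!\left(\frac{b+a}{b-a}\right)} .\tag{1}$$

**Theorem 4.** *Assume (A1) and (A5).*

1. *If $\rho>\rho_N$ and $n\ge C\,\Gamma\kappa^{2N}\log^{2N}(np)$, the polynomial-time estimator of Section 4.3 is $\rho$-correct with probability at least $1-1/(np)$.*
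2. *If $0<\rho<\rho_N$, $\kappa$ is large and $p\ge\kappa$, every estimator fails to be $\rho$-correct with probability at least $\frac12(1-ne^{-c\kappa})$ on some noiseless instance with independent time points.*

*The constants depend only on $N,a,b,\rho,\sigma$.*

The first part needs no incoherence condition, and it allows the degree to be arbitrarily larger than $N$.

# 4 Model Inference

The estimators never fit coefficients at individual time points. They multiply distinct samples at the same time point, and only then average over time.

## 4.1 Estimating Path Moments

Let $\hat\Sigma_{ik}=\mathbf Y_i(t_k)\mathbf Y_i(t_k)'-D_k$. For an interval $I$ and channels $j_0,\dots,j_r$ with $1\le r\le N$, put

$$\hat m_I(j_0,\dots,j_r)=\frac1{|I|}\sum_{k\in I}\prod_{i=1}^r(\hat\Sigma_{ik})_{j_{i-1}j_i}.\tag{2}$$

The samples are independent. Hence (2) is unbiased for the *path moment* $m_I$ obtained by replacing each $\hat\Sigma_{ik}$ with $\Sigma_k$.

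## 4.2 Identifying the Subspaces and Change Points

Write the Fejér polynomial as

$$F(x)=\frac{1-T_N(1-2x)}{2N^2x}=1+\sum_{r=1}^{N-1}c_rx^r .$$

For $j\notin U$, define

$$Q_k(j,U)=(\Sigma_k)_{jj}+\sum_{r=1}^{N-1}c_r\,(\Sigma_k)_{jU}\big((\Sigma_k)_{UU}\big)^{r-1}(\Sigma_k)_{Uj}.\tag{3}$$

The average of (3) over $I$ is a linear combination of path moments. Let $\hat Q_I(j,U)$ be its estimate from (2), and put $\theta=(\delta^2+R^2/N^2)/2$.

1. On each window $I=\{k,\dots,k+w-1\}$, *accept* a nonempty proper subset $U$ if $\hat Q_I(j,U)>\theta$ for all $j\notin U$ and $\hat Q_I(j,U^c)>\theta$ for all $j\in U$.
2. Put two channels in the same group if no accepted set separates them.
3. Keep the maximal runs of at least $w$ consecutive windows with the same partition. Report their number and their partitions. Let $\hat\tau_s$ be the starting point of the first window of run $s+1$.

Each statistic is computed in polynomial time, but step 1 examines all subsets.

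## 4.3 Identifying the Graph

Put $\Delta=\frac{b-a}{2ab}$, $z_0=\frac{b+a}{b-a}$ and $\eta=1/T_N(z_0)$, so that $\rho_N=\Delta\eta$. For $x\in[a,b]$ set

$$z=\frac{a+b-2x}{b-a},\qquad y=\frac1{\Delta x}-z_0=\frac{z_0^2-1}{z_0-z}-z_0 .$$

Both $z$ and $y$ range over $[-1,1]$. Define

$$H_\pm=(y\mp\eta)T_N(z)-\sqrt{(1-\eta^2)(z_0^2-1)}\,\frac{(1-z^2)T_N'(z)}{N(z_0-z)},\qquad q_\pm=\Big(1-\frac{\eta^2}2\Big)y\pm\frac\eta2-\frac\eta2H_\pm .\tag{4}$$

These are variants of Bernstein's weighted Chebyshev functions (Achieser 1956). Appendix 5 shows that $q_\pm$ are polynomials in $x$ of degree at most $N$. For a pair $j,r$, let $v_\pm=(e_j\pm e_r)/\sqrt2$ and

$$\Theta^\pm_{jr}=\frac{\Delta}{2n}\sum_k\big[v_\pm'q_+(\Sigma_k)v_\pm-v_\mp'q_-(\Sigma_k)v_\mp\big].\tag{5}$$

If $N\ge2$, first join $j$ and $r$ when $\hat m_{[1,n]}(j,r,j)>\gamma\kappa^{-2}$, where $\gamma$ is a small constant. Then estimate (5) by (2), using only paths inside the resulting connected components. If $N=1$, omit this screening. Report an edge when either estimate exceeds $(\rho+\rho_N)/2$.

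# 5 Numerical Illustration

The hard instance of Theorem 2 is easy to see for $N=3$. Each latent factor contributes variance $x$ to the first group and $1-x$ to the second. A disputed channel loads equally on three blocks of factors, whose values of $x$ are either

$$\{\tfrac14,\tfrac14,1\}\qquad\text{or}\qquad\{0,\tfrac34,\tfrac34\}.$$

In the first case only the first group spans the channel, and in the second case only the second group does. Both triples have sum $3/2$ and sum of squares $9/8$. Their sums of cubes differ, but a path that measures this difference uses four samples.

For the graph, take $a=1$ and $b=9$. Then (1) gives $\rho_N=8/\{9(2^N+2^{-N})\}$.

| $N$ | 1 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| $\rho_N$ | 0.356 | 0.209 | 0.109 | 0.028 | 0.0017 |

Each additional sample roughly halves the smallest detectable strength. For large groups, no polynomial increase in the recording length has this effect.

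# 6 Concluding remarks

In the Gaussian model studied here, temporal regularity of the coefficients can be replaced by a number of samples that does not grow with the dimension. This number is determined by polynomial approximation, and below it the required recording length is exponential.

Several questions remain. The estimator of Theorem 1 takes time exponential in $p$, and we do not know whether its threshold can be reached efficiently. We have not optimized the powers of $p$ and $\kappa$, or treated growing $N$. Theorem 4 measures an edge by its time average, which can cancel when the sign changes. The exact threshold for root-mean-square strength is open.

# Appendices

Facts (F1)–(F4) are collected in Appendix 6.

## Appendix 1: Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Assume (A1) and $\|\Sigma_k\|\le b$. For some $C=C(N,b,\sigma)$, every statistic (2) has variance at most $C\Gamma/|I|$. With probability at least $1-1/(np)$, all intervals and paths satisfy*

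$$|\hat m_I-m_I|\le C\sqrt{\Gamma/|I|}\,\log^N(np).$$

*Proof.* Each summand of (2) has bounded variance. Taking $N$ independent copies does not change the largest canonical correlation, so (F1) gives the variance bound.

The error is a polynomial of degree at most $2N$ in Gaussian variables. Apply (F2) and Markov's inequality with moment order $(N+3)\log(np)$. Each bound then fails with probability at most $(np)^{-N-3}$, and there are at most $2n^2p^{N+1}$ bounds. ∎

**Lemma 2.** *Let $\|\Sigma_k\|\le1$. Let $\boldsymbol\beta$ be any coefficient vector of the best linear predictor of $X_j(t_k)$ from the channels in $U$, and let $v$ be the residual variance. Then*

$$v\le Q_k(j,U)\le v+\|\boldsymbol\beta\|^2/N^2 .$$

*Proof.* Drop the index $k$. We have $\Sigma_{Uj}=\Sigma_{UU}\boldsymbol\beta$ and $\Sigma_{jj}=v+\boldsymbol\beta'\Sigma_{UU}\boldsymbol\beta$. Hence

$$Q(j,U)=v+\boldsymbol\beta'\,\Sigma_{UU}F(\Sigma_{UU})\,\boldsymbol\beta .$$

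Since $|T_N|\le1$ on $[-1,1]$, we have $0\le xF(x)\le N^{-2}$ on $[0,1]$. ∎

*Proof of Theorem 1.* Each $\hat Q_I$ involves $O(p^{N-1})$ paths. On the event of Lemma 1, and for large $C$, all these statistics are therefore within $(\delta^2-R^2/N^2)/4$ of their means.

Consider a window inside one segment. If $U$ is a union of groups, (A4) and Lemma 2 show that all the relevant means are at least $\delta^2$. So $U$ is accepted. Otherwise $U$ splits a group. By (A3), some channel is then expressed by the opposite side at all times in the window. Its mean is at most $R^2/N^2$ by Lemma 2, so $U$ is rejected. Thus the partition of this window is correct.

Each segment contains at least $w+1$ consecutive windows, and each change point is straddled by only $w-1$ windows. Every retained run therefore contains a window lying inside a segment. Adjacent partitions differ, so the retained runs correspond one-to-one to the segments. Run $s+1$ starts in $(\tau_s-w,\tau_s]$. ∎

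*Proof of Proposition 1.* Put $\lambda=3R^2/\delta^2$. Weighting by $e^{-\lambda\|X_U\|^2/2}$ amounts to conditioning on $X_U+\lambda^{-1/2}\xi=0$, where $\xi$ is an independent standard normal vector. Hence

$$\mathrm E\big[(X_j^2-\tfrac23\delta^2)e^{-\lambda\|X_U\|^2/2}\big]=\det(I+\lambda\Sigma_{UU})^{-1/2}\Big[\min_{\boldsymbol\beta}\Big\{\mathrm E(X_j-\boldsymbol\beta'X_U)^2+\frac{\|\boldsymbol\beta\|^2}{\lambda}\Big\}-\tfrac23\delta^2\Big].$$

The bracket is at least $\delta^2/3$ when (A4) applies, and at most $-\delta^2/3$ when (A3) applies. The determinant factor is at least $(1+\lambda)^{-p/2}$.

By (F1), the time average of this statistic has variance at most $C\Gamma/n$. Chebyshev's inequality and a union bound over at most $p2^p$ pairs $(j,U)$ show that all the required signs are correct when $n\ge\Gamma e^{Cp}$. Use these signs in steps 1 and 2 of Section 4.2. ∎

## Appendix 2: Deleting Latent Factors

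A *mark* is a pair $(x,h)\in[0,\infty)\times\mathbb R^m$. Given a finite list $\mathcal L=((x_l,h_l))_l$ of marks, take independent $\zeta_l\sim\mathcal N(0,I_N)$ and $g_l\sim\mathcal N(0,1)$, and put

$$Z(\mathcal L)=\Big(\sum_l\zeta_l\zeta_l',\ \sum_lx_l\zeta_l\zeta_l',\ \sum_lg_l\zeta_lh_l'\Big).$$

Later, $\zeta_l$ will hold the values of factor $l$ in the $N$ samples.

Fix finitely many *types* $\omega$ with marks $(x_\omega,h_\omega)$. Different types may have equal marks. For an integer vector $\alpha\ge0$, let $P_\alpha$ be the law of $Z$ for the list with $2\alpha_\omega$ copies of each type $\omega$. Set $P_\alpha=0$ if $\alpha$ has a negative entry. With the convention $0^0=1$, call a real vector $\xi$ *balanced* if

$$\sum_\omega\xi_\omega x_\omega^r=0\quad(0\le r\le N),\qquad \sum_\omega\xi_\omega x_\omega^rh_\omega h_\omega'=0\quad(0\le r\le N-1).$$

**Lemma 3.** *Let $\xi$ be balanced. Let $\alpha\ge0$, with $\alpha_\omega\ge1$ whenever $\xi_\omega\ne0$. Then*

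$$\sum_\omega\xi_\omega P_{\alpha-e_\omega}=0 .$$

*Proof.* Evaluate the characteristic function of $Z$ at $(A_0,A_1,B)$, where $A_0,A_1$ are symmetric and $B\in\mathbb R^{N\times m}$. Integrate first over $g_l$ and then over $\zeta_l$. Two copies of a mark $(x,h)$ contribute the factor $1/\chi(x,h)$, where

$$\chi(x,h)=\det\big(W(x)+Bhh'B'\big)=\det W(x)+h'B'\operatorname{adj}(W(x))Bh,\qquad W(x)=I_N-2\mathrm i(A_0+xA_1).$$

As polynomials in $x$, the determinant has degree at most $N$ and the entries of the adjugate have degree at most $N-1$. Writing $\chi_\omega=\chi(x_\omega,h_\omega)$, we obtain $\sum_\omega\xi_\omega\chi_\omega=0$. The characteristic function of $P_{\alpha-e_\omega}$ is $\chi_\omega\prod_{\omega'}\chi_{\omega'}^{-\alpha_{\omega'}}$, and the claim follows. ∎

Deleting a random pair of factors therefore has the same effect for any two deletion laws whose difference is balanced. We use this freedom to steer one initial list toward two different targets.

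**Lemma 4.** *For "slots" $u=1,\dots,J$, let $x_u\ge0$ and $h_u^0,h_u^1\in\mathbb R^m$ satisfy*

$$\sum_ux_u^r\,h^0_u(h^0_u)'=\sum_ux_u^r\,h^1_u(h^1_u)',\qquad 0\le r\le N-1.\tag{6}$$

*Fix distinct $s_0,\dots,s_N\ge0$ and $\varepsilon>0$. There is $c>0$ such that, for every large $M$, there are a nonrandom integer $M'\le\varepsilon M$ and random lists $\mathcal L^0,\mathcal L^1$ with the following properties.*

1. *$\mathcal L^\iota$ consists of $2M$ copies of each $(x_u,h^\iota_u)$, together with $2M'$ auxiliary marks from the set $\{s_\nu\}\times\{h_u^0,h_u^1:u\le J\}$.*
2. *The laws of $Z(\mathcal L^0)$ and $Z(\mathcal L^1)$ are within total variation distance $e^{-cM}$.*

*Proof.* Use main types $(u,\iota)$ with marks $(x_u,h_u^\iota)$, and auxiliary types $(u,\iota,\nu)$ with marks $(s_\nu,h_u^\iota)$. Let $\pi^\iota$ be uniform on the types $(\cdot,\iota)$, and let $\pi$ be uniform on the auxiliary types. By (6), $\pi^1-\pi^0$ is balanced.

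Let $\ell_\nu$ be the Lagrange polynomials for the nodes $s_\nu$. For each main type $\omega=(u,\iota)$, the vector

$$\xi^\omega=e_\omega-\sum_\nu\ell_\nu(x_u)\,e_{(u,\iota,\nu)}$$

is balanced. Choose $\lambda\in(0,1)$ so small that every $\pi+\lambda\xi^\omega$ is a probability vector. For a small constant $\gamma>0$, put

$$M_1=\lceil\gamma M\rceil,\qquad M_2=\lceil4J(M_1+1)/\lambda\rceil .$$

Start from the vector $\alpha^\circ$ with main entries $M+M_1+1$ and auxiliary entries $M_2$. Under hypothesis $\iota$, the *target* is $M$ for the types $(\cdot,\iota)$ and zero for the types $(\cdot,1-\iota)$.

*Stage 1.* Delete $JM$ pairs, with types drawn independently from $\pi^{1-\iota}$. By (F3), each of the $J$ counts is within $M_1$ of $M$, except with probability $e^{-cM}$. Every main entry is then at or above its target, and the total excess is exactly $2J(M_1+1)$.

*Stage 2.* Delete $M_2$ further pairs, one at a time. If some main type exceeds its target, let $\omega$ be the first such type and draw from $\pi+\lambda\xi^\omega$. Otherwise draw from $\pi$. While the excess is positive, each step reduces it by one with probability $\lambda$. By (F3), it reaches zero except with probability $e^{-cM}$.

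When both stages succeed, the number of auxiliary pairs left is

$$M'=2J(N+1)M_2-M_2+2J(M_1+1).$$

This is at most $\varepsilon M$ for small $\gamma$ and large $M$. If either stage fails, output a fixed list with property 1.

It remains to compare the two laws. Let $V_t(\alpha)=\mathrm E\,P_{\alpha-D}$, where $D$ counts $t$ independent draws from $\pi$. With $t\ge1$ steps of Stage 2 remaining, every auxiliary entry is at least $t$. A main type $\omega$ is used only when $\alpha_\omega\ge1$. Lemma 3, applied conditionally on the last $t-1$ draws, gives

$$\sum_{\omega'}(\pi+\lambda\xi^\omega)_{\omega'}\,V_{t-1}(\alpha-e_{\omega'})=V_t(\alpha).$$

By induction, Stage 2 started at $\alpha$ produces the law $V_{M_2}(\alpha)$, whatever the targets are. Up to the failure probabilities, the law of $Z(\mathcal L^\iota)$ is therefore $\mathrm E\,V_{M_2}(\alpha^\circ-D^\iota)$, where $D^\iota$ counts $JM$ draws from $\pi^{1-\iota}$.

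Now change these draws from $\pi^0$ to $\pi^1$ one at a time, and condition on the other $JM-1$ draws. If none of their counts exceeds $M+M_1$, Lemma 3 shows that the change has no effect. Each count is stochastically dominated by a $\mathrm{Bin}(JM,1/J)$ variable. The exceptional event thus has probability at most $2Je^{-2M_1^2/(JM)}$. Summing over the $JM$ changes proves property 2. ∎

## Appendix 3: Proof of Theorem 2

Additional samples can only help. We may therefore replace $N$ by the largest odd integer not exceeding $R/\delta-R^2/2$. For small $c_0$, this integer is at least $R^2$. Put $\lambda=1+R^2/N\le2$. Since

$$\lambda N^2<(N+R^2/2)^2\le R^2/\delta^2,$$

we can choose $v$ with $\lambda\delta^2<v<R^2/N^2$.

*The marks.* Take $m=1$. For $u=0,\dots,2N-1$, set

$$x_u=\sin^2\frac{\pi u}{2N},\qquad h^\iota_u=\sqrt v\;\mathbf 1\{u\equiv\iota\ \mathrm{mod}\ 2\}.$$

For $r<N$, $x_u^r$ is a trigonometric polynomial of degree less than $N$ in $\pi u/N$. Thus $\sum_u(-1)^ux_u^r=0$, which is (6).

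Add $2N$ slots with mark $(0,0)$ and $2N$ slots with mark $(1,0)$, under both hypotheses. Apply Lemma 4 with auxiliary nodes in $[1/3,2/3]$, a small $\varepsilon$, and $M=\lceil\delta^2p/(2N)\rceil$. For large $p$, the lists have a common length $d\le13NM\le7\delta^2p$.

*The channels.* Set aside one channel $j^*$. Divide the others into sets $G_0,G_1$ whose sizes $p_0,p_1$ differ by at most one. Under hypothesis $\iota$, draw $\mathcal L^\iota$, the variables $g_l$, and independent uniformly distributed matrices $O_0\in\mathbb R^{p_0\times d}$, $O_1\in\mathbb R^{p_1\times d}$ with orthonormal columns. Given these parameters, let $\phi\sim\mathcal N(0,I_d)$ and

$$X_{G_1}=O_1\operatorname{diag}(\sqrt{x_l})\,\phi,\qquad X_{G_0}=O_0\operatorname{diag}(\sqrt{1-x_l})\,\phi,\qquad X_{j^*}=\frac1{\sqrt{2M}}\sum_lg_lh_l\phi_l .$$

Take $N$ samples, and let $\zeta_l$ collect their values of $\phi_l$. The two blocks of data have Gram matrices $\sum x_l\zeta_l\zeta_l'$ and $\sum(1-x_l)\zeta_l\zeta_l'$. Given the list, the $\zeta_l$ and the $g_l$, the blocks are independent and rotation invariant, so their laws depend only on these Gram matrices. The data are therefore obtained from $Z(\mathcal L^\iota)$ by a randomization that does not depend on $\iota$. Their two laws are within $e^{-cp}$.

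*A good event.* By (F4), the following statements hold outside an event of probability $e^{-cp}$.

(a) The average of $g_l^2$ over each slot lies in $[1-\varepsilon,1+\varepsilon]$. The sum of $g_l^2$ over the auxiliary marks is at most $4\varepsilon M$.

(b) Every row of $O_0$ and $O_1$ has squared norm at most $30\delta^2$. Its restriction to the $4NM$ added factors with mark $(0,0)$ has squared norm at least $2\delta^2$, and so does its restriction to those with mark $(1,0)$.

(c) Every submatrix of $O_0$ or $O_1$ that retains at least half of the rows has smallest singular value at least an absolute constant $c_1$.

To verify (c) for $O_1$, note that $d\le p_1/4$ when $c_0$ is small. Take a $c_1$-net of the unit sphere in $\mathbb R^d$ with at most $(3/c_1)^d$ points. For each net point $y$, the vector $O_1y$ is uniform on the unit sphere. By (F4), the probability that some $O_1y$ has norm at most $2c_1$ on some set of $\lceil p_1/2\rceil$ coordinates is at most

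$$2^{p_1}(3/c_1)^{p_1/4}(2Cc_1)^{p_1/2}.$$

This is at most $e^{-p_1}$ for small $c_1$. Since $\|O_1\|=1$, the bound on the net implies (c). The argument for $O_0$ is the same.

*The structure.* We claim that, on the good event, the channels divided by $\sqrt\lambda$ form an $(R,\delta)$-structure in which $j^*$ joins $G_\iota$. Since $N$ is odd, the map $u\mapsto u+N \pmod{2N}$ exchanges the parities and sends $x_u$ to $1-x_u$. It is therefore enough to consider $\iota=1$. We take $\varepsilon$ small enough for the inequalities below.

For (A2), (a) gives

$$\operatorname{Var}X_{j^*}\le v\{(1+\varepsilon)N+2\varepsilon\}\le R^2/N .$$

The loading matrix of the other channels has orthonormal columns. Hence the full covariance has norm at most $\lambda$.

For (A3), every mark with $h_l\ne0$ has $x_l>0$. So $X_{j^*}$ is a linear combination of $X_{G_1}$. The identity $\sum_{u\ \mathrm{odd}}\csc^2(\pi u/2N)=N^2$, with $u<2N$, bounds its squared coefficient norm:

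$$\frac1{2M}\sum_{l:\,h_l\ne0}\frac{g_l^2h_l^2}{x_l}\le v\{(1+\varepsilon)N^2+6\varepsilon\}\le R^2 .$$

This handles the split that isolates $j^*$. In any other split of either group, both parts contain channels other than $j^*$. One part contains at least half of those channels. By (b) and (c), it expresses each remaining channel other than $j^*$ with coefficient norm at most $\sqrt{30}\,\delta/c_1\le R$. The expressed channel can be chosen from the split alone, so it is the same at all times.

For (A4), slot $u=N$ is odd and has $x_u=1$, so its factors do not enter $G_0$. The squared distance from $X_{j^*}$ to the span of $G_0$ is thus at least $(1-\varepsilon)v\ge\lambda\delta^2$. The added factors with mark $(1,0)$ enter only $G_1$, and those with mark $(0,0)$ enter only $G_0$. By (b), every other channel has squared distance at least $2\delta^2\ge\lambda\delta^2$ from the span of the opposite group. This proves the claim.

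*Conclusion.* The good event concerns only the parameters. Condition on it, which changes the data law by at most $e^{-cp}$. Draw the parameters and the data independently at every time point. We obtain two priors on $(R,\delta)$-structures with different partitions, whose data laws are within $ne^{-cp}$. Le Cam's two-point inequality gives the first assertion. For the second, compare hypothesis 1 throughout with a switch to hypothesis 0 at the middle. ∎

## Appendix 4: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $\Sigma$ be either matrix, and let $V$ be the complement of $A$. Put $B_0=\Sigma_{AA}$ and $B_r=\Sigma_{AV}\Sigma_{VV}^{r-1}\Sigma_{VA}$ for $r\ge1$. Decomposing a path at its first return to $A$ gives

$$(\Sigma^{r+1})_{AA}=\sum_{i=0}^rB_i\,(\Sigma^{r-i})_{AA}.$$

By induction, the two matrices have the same $B_0,\dots,B_{N-1}$.

For $\Sigma=\Sigma^{(\iota)}$, create the following slots, all with $h_u^{1-\iota}=0$.

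- For each eigenpair $(x,o)$ in an orthonormal eigenbasis of $\Sigma_{VV}$, take $x_u=x$ and $h^\iota_u=x^{-1/2}\Sigma_{AV}o$.
- For each column of $\Omega^{1/2}$, where $\Omega=\Sigma_{AA}-\Sigma_{AV}\Sigma_{VV}^{-1}\Sigma_{VA}$, take $x_u=0$ and let $h^\iota_u$ be that column.

Then $\sum_ux_u^rh_u^\iota(h_u^\iota)'=B_r$, so (6) holds. Apply Lemma 4 with auxiliary nodes in $(a,b)$, a small tolerance $\varepsilon'$, and $M=\lfloor(\kappa-m)/(2J+2)\rfloor$. The number $d_+$ of marks with $x_l>0$ is nonrandom, is the same under both hypotheses, and is at most $\kappa-m$.

With standard normal factors $\phi_l$ and a uniformly distributed orthogonal matrix $O$ of order $d_+$, define

$$X_A=\frac1{\sqrt{2M}}\sum_lg_lh_l\phi_l,\qquad X_{\rm rest}=O\,(\sqrt{x_l}\,\phi_l)_{l:\,x_l>0}.$$

Complete the vector to length $\kappa$ with independent channels of variance $(a+b)/2$. Let $\tilde\Sigma^{(\iota)}$ be its covariance given $(\mathcal L^\iota,g,O)$. As in Appendix 3, the $N$ samples are a fixed randomization of $Z(\mathcal L^\iota)$. Condition on event (a) of that appendix, with tolerance $\varepsilon'$. Property 3 follows.

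The channels outside $A$ determine all factors with $x_l>0$. The conditional covariance of $X_A$ given these channels is therefore a positive combination of the matrices $h_u^\iota(h_u^\iota)'$ with $x_u=0$. If $\Omega$ is diagonal, so are all these matrices. This proves property 2.

Now rescale the $g_l$ to have mean square one in every slot, and set them to zero on the auxiliary marks. The loading matrix changes by $O(\sqrt{\varepsilon'})$ in norm, and so does the covariance. Rotate the factors within each slot so that only one of them enters $X_A$. This shows that the modified covariance is conjugate, by an orthogonal map fixing the coordinates in $A$, to the direct sum of $\Sigma^{(\iota)}$ and a diagonal matrix. The diagonal entries belong to a fixed finite subset of $(a,b)$.

For small $\varepsilon'$, the spectrum of $\tilde\Sigma^{(\iota)}$ therefore lies in $[a,b]$. By polynomial approximation, $\Sigma\mapsto f(\Sigma)$ is uniformly continuous on symmetric matrices with spectra in $[a,b]$, uniformly in their size. This proves property 1. ∎

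*Proof of Corollary 1.* Estimate the best approximating polynomial by (2). By Lemma 1, the expected error is at most $E_N(f)+Cp^{N-1}\sqrt{\Gamma/n}$.

For the lower bound we may assume $E_N(f)>0$. Take $N+2$ alternation points of the best approximation. Normalize the positive and negative parts of the divided difference on these points. This gives two probability measures that have the same first $N$ moments and whose integrals of $f$ differ by $2E_N(f)$.

Contract both measures slightly toward the midpoint of $[a,b]$. Their moments still agree, and their integrals of $f$ change arbitrarily little. Realize them as spectral measures at $e_1$ of two finite matrices, and apply Theorem 3 with $m=1$ and $\kappa=p$, independently at each time. Since $ne^{-cp}\to0$, the two-point inequality completes the proof. ∎

## Appendix 5: Proof of Theorem 4

*The polynomials.* Each $(z_0-z)q_\pm$ is a polynomial in $z$ of degree at most $N+1$. We have $T_N(z_0)=1/\eta$ and $\sqrt{z_0^2-1}\,T_N'(z_0)/N=\sqrt{1-\eta^2}/\eta$. At $z=z_0$, it follows that

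$$(z_0-z)y=z_0^2-1,\qquad (z_0-z)H_\pm=(z_0^2-1)(2-\eta^2)/\eta .$$

These values cancel in (4). Hence $q_\pm$ are polynomials of degree at most $N$.

For $z=\cos\varphi$ with $\varphi\in[0,\pi]$, the identity $1-y^2=(z_0^2-1)(1-z^2)/(z_0-z)^2$ gives

$$H_\pm=(y\mp\eta)\cos N\varphi-\sqrt{(1-\eta^2)(1-y^2)}\,\sin N\varphi .$$

The squares of the two coefficients sum to $(1\mp\eta y)^2$. Thus $|H_\pm|\le1\mp\eta y$, and on $[a,b]$,

$$y\le q_+\le(1-\eta^2)y+\eta,\qquad (1-\eta^2)y-\eta\le q_-\le y .$$

Since $v_+'y(\Sigma_k)v_+-v_-'y(\Sigma_k)v_-=2(K_k)_{jr}/\Delta$, we obtain

$$\pm\bar K_{jr}\le\Theta_{jr}^\pm\le\rho_N\pm(1-\eta^2)\bar K_{jr}.\tag{7}$$

*Part 1.* By (7), both statistics are at most $\rho_N$ for a non-edge, and one is at least $\rho$ when $|\bar K_{jr}|\ge\rho$. It suffices to estimate them to within $(\rho-\rho_N)/3$. For $N=1$, this is immediate from Lemma 1.

For $N\ge2$, work on the event of Lemma 1. Every path moment then has error at most $\gamma\kappa^{-N}$, provided that $C$ is large. The screening joins only channels in the same true group, and every unjoined pair satisfies $n^{-1}\sum_k(\Sigma_k)_{jr}^2\le2\gamma\kappa^{-2}$.

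Let $\Sigma_k^\circ$ be $\Sigma_k$ with the entries between different components set to zero. Then $\|\Sigma^\circ_k\|\le b$. For each true group $G$, the Cauchy–Schwarz inequality gives

$$\frac1n\sum_k\|(\Sigma_k-\Sigma_k^\circ)_{GG}\|_F\le\sqrt{2\gamma}.$$

Replacing $\Sigma_k$ by $\Sigma_k^\circ$ thus changes an averaged entry of the $i$th power by at most $ib^{i-1}\sqrt{2\gamma}$. Each averaged entry of $(\Sigma_k^\circ)^i$, for $1\le i\le N$, is a sum of at most $\kappa^{N-1}$ path moments. Its estimation error is at most $\gamma$. A small $\gamma$ gives the required accuracy. All the estimates are products of at most $N$ matrices, so the running time is polynomial.

*Part 2.* By continuity, $\rho_N$ still exceeds $\rho$ on a slightly smaller closed interval inside $(a,b)$. Define $z,z_0,y,\eta,\Delta$ for that interval, and let $\vartheta\in(0,1)$ solve $\vartheta+\vartheta^{-1}=2z_0$. For $\alpha\in(-1,1)$ and $s=\pm1$, put

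$$\psi(\zeta)=\frac{\alpha+s\zeta^N}{1+\alpha s\zeta^N},\qquad \Psi(\zeta)=\frac{1+\zeta\psi(\zeta)}{1-\zeta\psi(\zeta)} .$$

The function $\zeta\psi(\zeta)$ is a finite Blaschke product with real coefficients that vanishes at zero. By the Herglotz representation,

$$\Psi(\zeta)=\int\frac{e^{\mathrm i\varphi}+\zeta}{e^{\mathrm i\varphi}-\zeta}\,d\Pi(\varphi)=1+2\sum_{r\ge1}\zeta^r\int\cos r\varphi\,d\Pi(\varphi)$$

for a finitely supported symmetric probability measure $\Pi$. Let $\mu_{\alpha,s}$ be the law of $x$ when $z=\cos\varphi$.

The Taylor coefficients of $\Psi$ through order $N$ do not depend on $s$. Hence $\mu_{\alpha,1}$ and $\mu_{\alpha,-1}$ have the same first $N$ moments. Moreover, $\Psi(\vartheta)=\int\sqrt{z_0^2-1}\,(z_0-z)^{-1}d\Pi$, so

$$\int y\,d\mu_{\alpha,s}=\sqrt{z_0^2-1}\,\Psi(\vartheta)-z_0=\frac{\psi(\vartheta)-\vartheta}{1-\vartheta\psi(\vartheta)}=\tanh\big(\operatorname{artanh}\alpha-\operatorname{artanh}\vartheta+s\operatorname{artanh}\vartheta^N\big).$$

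Since $\tanh(2\operatorname{artanh}\vartheta^N)=\eta$, two choices of $\alpha$ give measures with

$$\int y\,d\mu^0_\pm=0,\qquad \int y\,d\mu^1_\pm=\pm\eta,$$

where $\mu_\pm^0$ and $\mu_\pm^1$ have the same first $N$ moments.

Let $\Sigma^{(\iota)}$ be the direct sum of two finite matrices whose spectral measures at $(e_1+e_2)/\sqrt2$ and $(e_1-e_2)/\sqrt2$ are $\mu^\iota_+$ and $\mu^\iota_-$. The first $N$ powers of $\Sigma^{(0)}$ and $\Sigma^{(1)}$ agree on $A=\{1,2\}$. The $(1,2)$ entries of their inverses are $0$ and $\Delta\eta>\rho$.

Apply Theorem 3 with $f(x)=1/x$ and $\varepsilon<\Delta\eta-\rho$, independently at every time. Add $p-\kappa$ independent channels of variance $a$. The entry $(K_k)_{12}$ is exactly zero at all times under one prior, and exceeds $\rho$ at all times under the other. The data laws are within $ne^{-c\kappa}$, so the two-point inequality completes the proof. ∎

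## Appendix 6: Standard Inequalities in Probability

For (F1) and (F2), see Janson (1997, Chapters 10 and 5). Facts (F3) and (F4) are standard (Vershynin 2018). The small-ball bound follows directly from the Beta density.

**(F1)** If jointly Gaussian vectors $U,V$ have largest canonical correlation $\varrho$, then $|\operatorname{Cov}(f(U),g(V))|\le\varrho\sqrt{\operatorname{Var}f(U)\operatorname{Var}g(V)}$.

**(F2)** A polynomial $P$ of degree at most $2N$ in Gaussian variables satisfies $\|P\|_{L^u}\le(u-1)^N\|P\|_{L^2}$ for $u\ge2$.

**(F3)** A sum of $m$ independent Bernoulli variables exceeds its mean by $t$ or more with probability at most $e^{-2t^2/m}$. The same bound holds for the lower tail.

**(F4)** For $0<\varepsilon\le1$, $P(|\chi_m^2/m-1|>\varepsilon)\le2e^{-m\varepsilon^2/8}$. Let $y$ be uniform on the unit sphere of $\mathbb R^p$, and let $\mathcal J$ be a set of $m$ coordinates. Then $\|y_{\mathcal J}\|^2\in[m/(2p),2m/p]$, except with probability $4e^{-cm}$. If $p/2\le m\le p-2$, then $P(\|y_{\mathcal J}\|\le t)\le(Ct)^m$. Here $c$ and $C$ are absolute constants.
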